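# The Burer–Monteiro Factorization at the Optimal Rank: Local and Global Duality under Gaussian Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Qi [23] showed that the perfect duality of linear semidefinite programming (SDP) can fail for nonconvex problems, even under strong regularity assumptions. We study duality for the most widely used nonconvex form of SDP, the Burer–Monteiro factorization $X=YY^T$ with $p$ columns. For $m$ constraints, its second-order critical points are known to be generically optimal when $p(p+1)/2>m$, and this bound is essentially sharp in general. We consider trace minimization over $n\times n$ matrices with $m$ independent Gaussian constraints, $n^{\delta}\le m\le n^{2-\delta}$, and any fixed nonzero right-hand side. With probability tending to one, the following holds simultaneously for all $p$ that are at least the rank of the SDP solution: every second-order critical point is globally optimal, and its multiplier solves the dual SDP. Thus not a single extra column is needed. For $m\ge n^{1/3+\delta}$ this rank is of order $m^{3/5}n^{-1/5}$, which is polynomially smaller than $\sqrt{2m}$. The proof rests on an exact formula for the expected number of second-order critical points, in terms of the sigma term at an indefinite multiplier.

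**Key words:** Semidefinite programming, local duality, Burer–Monteiro factorization, sigma term, Kac–Rice formula.

**AMS subject classification:** 90C22, 90C26, 90C46, 60B20

## 1 Introduction

Second-order conditions and duality are closely linked in semidefinite programming (SDP). For linear SDP, Chan and Sun [9] identified the strong second-order sufficient condition of Sun [24] with dual nondegeneracy. Qi [23] asked how much of this duality survives in nonlinear problems, following the work of Fujiwara, Han and Mangasarian [14] in nonlinear programming. He settled the convex quadratic case and gave a nonconvex example in which the duality fails. The obstacle is that the Hessian of the Lagrangian can be positive along the constraints and indefinite on the whole space. Our first motivation is to find nonconvex problems in which this does not happen at any local solution.

The second motivation is computational. Large SDPs are often solved through the nonconvex substitution $X=YY^T$, $Y\in\mathbb R^{n\times p}$, of Burer and Monteiro [8]. Suppose there are $m$ constraints and they define a compact smooth manifold. Boumal, Voroninski and Bandeira [7] proved that, for almost every cost, all second-order critical points are optimal once $p(p+1)/2>m$. This is the rank bound of Barvinok [4] and Pataki [22]. Waldspurger and Waters [26] showed that it is essentially necessary, even for problems with a rank-one solution. Yet much smaller values of $p$ work in practice. The least value that could work is the rank of the solution, and we ask whether that value suffices for a random problem.

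To make the question precise, let $\mathcal S^n$ be the space of symmetric $n\times n$ matrices with the trace inner product and the Frobenius norm, and let $\mathcal S^n_+$ be the positive semidefinite cone. Let $A_1,\dots,A_m$ be independent standard Gaussian vectors of $\mathcal S^n$ (GOE matrices). Put $\mathcal A(X)=(\langle A_i,X\rangle)_{i\le m}$ and fix $0\ne b\in\mathbb R^m$. Consider

$$
(SDP)\qquad \min\ \operatorname{Tr}X\quad\text{s.t.}\quad \mathcal A(X)=b,\quad X\in\mathcal S^n_+, \tag{1}
$$

its dual

$$
(SDD)\qquad \max\ b^Ty\quad\text{s.t.}\quad S:=I-\mathcal A^*y\in\mathcal S^n_+, \tag{2}
$$

and, for $1\le p\le n$, its factorization

$$
(BM_p)\qquad \min\ \|Y\|^2\quad\text{s.t.}\quad \mathcal A(YY^T)=b,\quad Y\in\mathbb R^{n\times p}. \tag{3}
$$

A feasible $Y$ is *second-order critical* with multiplier $y$ if $S=I-\mathcal A^*y$ satisfies

$$
SY=0,\qquad \langle Z,SZ\rangle\ge0\quad\text{whenever}\quad \mathcal A(ZY^T+YZ^T)=0. \tag{4}
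$$

The Hessian of the Lagrangian of (3) is the form $2\langle Z,SZ\rangle$. So (4) asks for positivity along the constraints, while feasibility in (2) asks for positivity everywhere.

Suppose that $n^\delta\le m\le n^{2-\delta}$ for a fixed $\delta>0$. Our main result (Thm. 3.1) says that, with probability tending to one, (1) has a unique solution $\bar X$ and, for all $p$,

$$
p\ge\operatorname{rank}\bar X\iff
\left\{\begin{array}{l}\text{(3) has second-order critical points, and each}\\ \text{of them gives solutions of (1) and (2).}\end{array}\right. \tag{5}
$$

The implication from right to left is trivial, so the threshold cannot be improved. The proof also locates the threshold. If moreover $m\ge n^{1/3+\delta}$, then

$$
\operatorname{rank}\bar X=(1+o(1))\Big(\frac{125\,m^3}{18\pi^2\,n}\Big)^{1/5}. \tag{6}
$$

For $m=n$ this is about $0.93\,n^{2/5}$, against $\sqrt{2n}$ for the general bound. The same conclusion holds for the SDP dual to minimizing the largest eigenvalue of a Gaussian affine family (Cor. 4.1).

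We prove (5) by counting. For $p$ near the threshold, the expected number of second-order critical points obeying some a priori bounds, taken up to rotation, is $1+o(1)$. The global minimizer of (3) accounts for one of them, so there is usually no other. This strategy is known as topological trivialization in the theory of spin glasses [15, 5]. We carry it out with two tools. One is an exact counting formula that allows indefinite $S$ (Prop. 3.2). The other compares a critical point whose $S$ has $k$ negative eigenvalues with the spectrum of a single GOE matrix (Prop. 3.7).

Section 2 collects the facts on critical points and Gaussian matrices that we need. Section 3 proves the main theorem, treating positive semidefinite and indefinite $S$ separately. Section 4 compares the result with earlier ones, and Section 5 concludes.

## 2 Critical Pairs, Reduced Determinants and Gaussian Matrices

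Throughout, $\delta\in(0,1)$ is fixed, $n^\delta\le m\le n^{2-\delta}$, and $n$ is large in terms of $\delta$. We set

$$
L:=n^{\delta/1000},\qquad \varepsilon:=L^{-100},\qquad \Delta:=L\sqrt m,\qquad \rho:=\sqrt{2n}.
$$

Thus $L^{1000}\le m\le n^2L^{-1000}$. The letters $c,C$ denote positive absolute constants that may change from line to line, and $\asymp$ means equality up to such constants.

### 2.1 Critical Pairs and the Sigma Term

Condition (4) depends on $Y$ only through $X=YY^T$. If it holds, we call $(X,y)$ a *critical pair* of $(BM_p)$. Let $\alpha$ and $\gamma$ index the range and the kernel of $X$. The sigma term of [24, 23] is

$$
\Upsilon_X(S,H):=2\langle S,HX^\dagger H\rangle .
$$

We use it also when $S$ is indefinite. The following facts are standard, see [17, 7].

**Lemma 2.1** *Let $(X,y)$ be a critical pair of $(BM_p)$. Let $q=\operatorname{rank}X$ and let $k$ be the number of negative eigenvalues of $S$.*

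*(i) We have $pk\le m$, and $k=0$ if $q<p$. If $k=0$, then $X$ solves (1) and $y$ solves (2).*

*(ii) $\Upsilon_X(S,H)\ge0$ for all $H$ with $H_{\gamma\gamma}=0$ and $\mathcal A(H)=0$.*

**Proof.** The form $\langle Z,SZ\rangle$ is negative definite on a subspace of dimension $pk$ and nonnegative on one of codimension at most $m$. Hence $pk\le m$. If $Yu=0$ with $u\ne0$, then $Z=zu^T$ is allowed in (4) for every $z$, so $S\succeq0$. Optimality for $k=0$ follows from weak duality. Each $H$ with $H_{\gamma\gamma}=0$ has the form $ZY^T+YZ^T$, and when $q=p$ we have $\Upsilon_X(S,H)=2\langle Z,SZ\rangle$. When $q<p$, (ii) follows from $S\succeq0$. $\square$

Since $b\ne0$, we have $X\neq0$ and so $y\ne0$. Put

$$
\lambda:=1/\|y\|,\qquad \omega:=\lambda y,\qquad W:=\lambda S,\qquad\text{so that}\qquad \mathcal A^*\omega=\lambda I-W .
$$

Let $x_1,\dots,x_q$ be the positive eigenvalues of $X$. On $\ker X$, let $-v_1,\dots,-v_k$ be the negative eigenvalues of $W$ and $w_1,\dots,w_{n-q-k}$ the others. Each list is taken in decreasing order of absolute value. We call $(\lambda,x,v,w)$ the *configuration* of the pair, and write

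$$
t:=\sum_i x_i,\qquad h:=\sum_i x_i^2,\qquad \Gamma(u):=\lambda+u-\sum_l\frac1{u+w_l}\quad(u>0).
$$

The function $\Gamma$ is increasing.

On $\mathcal T:=\{H: H_{\gamma\gamma}=0,\ \operatorname{Tr}H_{\alpha\alpha}=0\}$ define a self-adjoint operator $\Sigma$ by $\langle H,\Sigma H\rangle=\Upsilon_X(W,H)$. Its eigenvalues are

$$
0\ \ \big(q(q+1)/2-1\text{ times}\big),\qquad -v_j/x_i,\qquad w_l/x_i .
$$

Let $B:=(I-\omega\omega^T)\mathcal A$, a map into $\omega^\perp\cong\mathbb R^{m-1}$. If $H_{\gamma\gamma}=0$, then $\omega^T\mathcal A(H)=\lambda\operatorname{Tr}H_{\alpha\alpha}$. So Lemma 2.1(ii) reads

$$
\Sigma\ \text{ is positive semidefinite on }\ \mathcal T\cap\ker B. \tag{7}
$$

### 2.2 Reduced Determinants

Write $\Sigma=\operatorname{Diag}(\sigma_e)$ in an orthonormal eigenbasis, and view $B|_{\mathcal T}$ as a matrix with $m-1$ rows. Define

$$
\mathcal D(\Sigma,B):=\sum_{|J|=m-1}(\det B_J)^2\prod_{e\notin J}\sigma_e .
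$$

Up to sign, this is the determinant of $(z,\eta)\mapsto(\Sigma z-B^T\eta,\ Bz)$. It equals $\det(BB^T)$ times the determinant of the form $\Sigma$ on $\ker B$. Let $\mathcal D_+$ equal $\mathcal D$ if (7) holds, and $0$ otherwise.

Let $\Sigma_+$ be the positive part of $\Sigma$. For each $e$ with $\sigma_e<0$ put

$$
\tau_e:=\inf\{z^T\Sigma_+z:\ Bz=0,\ z_e=1\},
$$

and let $\tau$ be the largest of these numbers, with $\tau=0$ if $k=0$.

**Lemma 2.2** $\displaystyle \mathcal D_+(\Sigma,B)\le\mathcal D(\Sigma_+,B)\prod_{i,j}\Big(1-\frac{v_j}{\tau x_i}\Big)_+ .$

**Proof.** We may assume that the left side is positive. Then the form $M$ induced by $\Sigma_+$ on $\ker B$ is positive definite. Let $f_e$ represent the coordinate $z_e$ on $\ker B$, so that $f_e^TM^{-1}f_e=1/\tau_e$. Let $G$ have entries $|\sigma_e\sigma_{e'}|^{1/2}f_e^TM^{-1}f_{e'}$, where $e,e'$ run over the negative eigenvalues. Then $\mathcal D(\Sigma,B)=\mathcal D(\Sigma_+,B)\det(I-G)$, and (7) gives $I-G\succeq0$. Hadamard's inequality bounds $\det(I-G)$ by $\prod_e(1-|\sigma_e|/\tau_e)$, in which all factors are nonnegative. $\square$

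Now let $B$ be standard Gaussian. Put $T_e:=1/(1+\max\{\sigma_e,0\})$, and let $\theta$ be the probability that independent Bernoulli variables with means $T_e$ sum to $m-1$. We have $\mathbb E(\det B_J)^2=(m-1)!$ and $\mathbb E(\det B_J)^4=(m-1)!\,(m+1)!/2$. With Minkowski's inequality this gives

$$
\mathbb E\,\mathcal D(\Sigma_+,B)=(m-1)!\,\det(I+\Sigma_+)\,\theta,\qquad
\big(\mathbb E\,\mathcal D(\Sigma_+,B)^2\big)^{1/2}\le m\,\mathbb E\,\mathcal D(\Sigma_+,B). \tag{8}
$$

### 2.3 Gaussian Matrices

Let $\nu(u)=\pi^{-1}\sqrt{(\rho^2-u^2)_+}$ be the semicircle density of mass $n$, and let $\mathcal N(u)=\int_u^\infty\nu$. For $z>0$,

$$
\mathrm{p.v.}\int\frac{\nu(u)}{z-u}\,du=z-\sqrt{(z^2-\rho^2)_+}. \tag{9}
$$

Define $\zeta(r)\in[-\rho,\rho]$ by $\mathcal N(\zeta(r))=r$. The *discrepancy* of a spectrum $\mu_1\ge\dots\ge\mu_n$ is

$$
K:=\sup_u\big|\#\{i:\mu_i>u\}-\mathcal N(u)\big|.
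$$

We use the following known results.

**(G1)** The ordered eigenvalues of a GOE matrix have density $c_n\exp(-\sum_i\mu_i^2/2)\prod_{i<j}(\mu_i-\mu_j)$. For $u\ge0$, $\mathbb P(\mu_1\ge\rho+u)\le e^{-u^2/2}$. The operator norm of $\mathcal A$ exceeds $3n$ with probability at most $e^{-n}$. See [11].

**(G2)** (Rigidity [12].) For fixed $\eta,D>0$ and large $n$, with probability at least $1-n^{-D}$,
$$|\mu_i-\zeta(i)|\le n^{\eta-1/6}\min\{i,n+1-i\}^{-1/3}\quad\text{for all } i.$$

**(G3)** (Gordon's inequality [16], in the form of [25].) Let $U,V$ be compact and $\psi$ continuous. Let the matrix $G$ and the vectors $\xi,\xi'$ have independent standard Gaussian entries. Then for every real $a$,
$$
\mathbb P\Big(\min_{u\in U}\max_{z\in V}\,[u^TGz+\psi(u,z)]<a\Big)\le2\,\mathbb P\Big(\min_{u\in U}\max_{z\in V}\,[\|u\|\xi^Tz+\|z\|\xi'^Tu+\psi(u,z)]\le a\Big).
$$

**(G4)** ([18, Lem. 1].) For weights $a_e\ge0$ and $s>0$, each of the events
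$$\textstyle\sum a_e\xi_e^2<\sum a_e-2(s\sum a_e^2)^{1/2},\qquad \chi^2_j\ge j+2\sqrt{js}+2s$$
has probability at most $e^{-s}$.

We need Gaussian tails for $K$. We obtain them from (G2) by Maurey's use of the Prékopa–Leindler inequality [19].

**Lemma 2.3** *For a GOE matrix and every $\kappa\ge L$, $\ \mathbb P(K\ge\kappa)\le\exp(-\kappa^2/\log^4n)$.*

**Proof.** We may assume $\kappa\le n$. Write the density in (G1) as $e^{-\mathcal H}$. For ordered spectra $\mu,\mu'$ with $u=\mu-\mu'$, put
$$d(\mu,\mu'):=\mathcal H(\mu)+\mathcal H(\mu')-2\mathcal H\big((\mu+\mu')/2\big).$$
Since $\log\frac{(1+s)^2}{4s}\ge c\min\{1,(s-1)^2\}$ for $s>0$, we have

$$
\sum_iu_i^2+\sum_{i<j}\min\Big\{1,\frac{(u_i-u_j)^2}{(\mu'_i-\mu'_j)^2}\Big\}\le C\,d(\mu,\mu'). \tag{10}
$$

Let $\mathcal R$ be the event in (G2) with $n^\eta=\sqrt L$, and let $E=2\kappa^2/\log^4n$. We claim that $d(\mu,\mu')\ge E$ whenever $K(\mu)\ge\kappa$ and $\mu'\in\mathcal R$. The Prékopa–Leindler inequality then gives $\mathbb P(K\ge\kappa)\,\mathbb P(\mathcal R)\le e^{-E}$, which proves the lemma.

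Suppose that $\mu'\in\mathcal R$ and $d(\mu,\mu')<E$. Let $\ell=\lceil C_0\sqrt E\rceil$ with $C_0$ a large constant. Fix $0\le i\le n/2$ and put $g=n^{-1/6}(i+\ell)^{-1/3}$. Consider the blocks
$$J_s=\{i+2^s\ell+1,\dots,i+2^{s+1}\ell\},\qquad s\ge0,\quad 2^{s+1}\ell\le n/4,$$
and let $\bar u_s$ be a median of $u$ on $J_s$.

On $J_s\cup J_{s+1}$ the values of $\mu'$ differ by at most $C2^s\ell g$. At least a quarter of the pairs in $J_s\times J_{s+1}$ satisfy $|u_j-u_{j'}|\ge|\bar u_s-\bar u_{s+1}|$. For large $C_0$, (10) therefore gives $|\bar u_s-\bar u_{s+1}|\le C\ell g$. The last block has at least $n/16$ elements, so the first sum in (10) bounds its median by $C\sqrt{E/n}\le C\ell g$. Hence $|\bar u_0|\le C\ell g\log n$, and so

$$
\mu_{i+\ell}\ge\zeta(i+\ell)-C\ell g\log n,\qquad \mu_{i+2\ell}\le\zeta(i+\ell)+C\ell g\log n .
$$

Within this distance of $\zeta(i+\ell)$ we have $\nu\le Cg^{-1}\sqrt{\log n}$. It follows that $|\mathcal N(\mu_j)-j|\le C\ell\log^{3/2}n$ for $2\ell\le j\le n/2$. The lower half of the spectrum is symmetric. By monotonicity, $K(\mu)\le C\ell\log^{3/2}n<\kappa$. This proves the claim. $\square$

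For $0<r\le n/4$ we have $\rho-\zeta(r)\asymp n^{-1/6}r^{2/3}$ and $|\zeta'(r)|\asymp n^{-1/6}r^{-1/3}$. Put
$$f_r(s):=\zeta(s)\big(\zeta(s)-\zeta(r)\big)\ \ (s\le r),\qquad f_r(s):=0\ \ (s>r),\qquad \Psi(r):=\int_0^rf_r(s)\,ds .$$
The function $f_r$ is nonincreasing, and $\Psi'(r)\asymp n^{1/3}r^{2/3}$. Define

$$
r_0\ \text{ by }\ \Psi(r_0)=m,\qquad p_0:=\max\{1,\lceil r_0-L^2\rceil\},\qquad p_1:=\lceil r_0+L^6\rceil. \tag{11}
$$

Expanding $\nu$ at $\rho$ gives $\Psi(r)\sim\frac25(3\pi/2)^{2/3}n^{1/3}r^{5/3}$ for $r=o(n)$. So $r_0$ is asymptotic to the right side of (6), and

$$
n^{1/3}r_0^{2/3}\asymp m/r_0,\qquad r_0\le C\varepsilon\sqrt m,\qquad m/p_0\le 2L^2m/r_0\le\varepsilon^2n. \tag{12}
$$

For a spectrum $\mu$ and $\lambda>0$ let $F_p(\lambda):=\sum_{i\le p}\mu_i(\mu_i-\lambda)_+$. This function is continuous and nonincreasing.

**Lemma 2.4** *Suppose that $\lambda\ge(1-\varepsilon)\rho$ and $|F_p(\lambda)-m|\le\Delta$. Let $r=\#\{i:\mu_i>\lambda\}$.*

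*(i) If $p\ge p_0$, then $r\le r_0+C(K+L^5)$.*

*(ii) If $K\le L$ and $\mu_1\le\rho+n^{-1/6}L^{2/3}$, then $r\ge r_0-L^2$.*

**Proof.** Let $r'=\mathcal N(\lambda)$, so that $|r-r'|\le K$ and $r'\le n/4$.

(i) Put $\tilde K=K+L^5$. Since $\mu_i\ge\zeta(i+K)$ whenever $i+K\le n$, we have

$$
F_p(\lambda)\ge\int_{\tilde K}^{p_0+\tilde K}f_s\qquad\text{for }0<s\le r'. \tag{13}
$$

Let $C_1$ be a large constant. Suppose first that $r_0\ge C_1^2\tilde K$, and that $r'\ge s:=r_0+C_1\tilde K$. We have $\Psi(s)\ge m+cC_1\tilde Km/r_0$. The integrals of $f_s$ over $[0,\tilde K]$ and over $[r_0,s]$ are each at most $C\tilde Km/r_0$, with $C$ independent of $C_1$. As $p_0+\tilde K\ge r_0$, (13) and (12) give $F_p(\lambda)>m+\Delta$, a contradiction.

Suppose next that $r_0<C_1^2\tilde K$. We may assume $r'\ge2(p_0+\tilde K)$. Then (13) gives $cp_0n^{1/3}r'^{2/3}\le2m$, that is, $r'\le Cr_0(r_0/p_0)^{3/2}$. This is at most $Cr_0$ if $r_0\ge2L^2$, and at most $CL^5$ otherwise.

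(ii) We have $\mu_i\le\zeta(i-\lceil L\rceil)$ for $i>\lceil L\rceil$. Hence $F_p(\lambda)\le\Psi(r')+CLn^{1/3}(L+r')^{2/3}$. If $r<r_0-L^2$, then $r_0>L^2$ and $r'\le r_0-L^2/2$. This gives $F_p(\lambda)\le m-cL^2m/r_0<m-\Delta$, a contradiction. $\square$

## 3 Local and Global Duality

The purpose of this section is to prove the following result.

**Theorem 3.1** *Fix $\delta\in(0,1)$. Let $n$ be sufficiently large, $n^\delta\le m\le n^{2-\delta}$, and $0\ne b\in\mathbb R^m$ fixed. Let $A_1,\dots,A_m$ be independent GOE matrices. With probability at least $1-n^{-\delta/100}$ the following hold.*

*(i) Problem (1) has a unique solution $\bar X$, and $|\operatorname{rank}\bar X-r_0|\le n^{\delta/100}$, with $r_0$ given by (11).*

*(ii) For every $p$ with $\operatorname{rank}\bar X\le p\le n$, every second-order critical point $Y$ of $(BM_p)$ satisfies $YY^T=\bar X$, and its multiplier solves (2). Every local minimizer of $(BM_p)$ is such a point.*

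### 3.1 The Counting Formula

For a configuration $(\lambda,x,v,w)$, let $P$ be the density (G1) at the spectrum formed by the numbers $\lambda+x_i$, $\lambda+v_j$ and $\lambda-w_l$. Define $P_0$ by

$$
P=P_0\prod_{i,j}|x_i-v_j| .
$$

The factor of $P_0$ that depends on $x$ is
$$\prod_{i<i'}(x_i-x_{i'})\prod_i\exp\Big(-\int_0^{x_i}\Gamma\Big),\tag{14}$$
and the same holds for $v$.

**Proposition 3.2** *Fix $q\ge1$ and $k\ge0$. Let $\Omega$ be a Borel set of configurations that is invariant under $x\mapsto sx$, $s>0$. Consider the pairs $(X,y)$ with $X\succeq0$, $\mathcal A(X)=b$ and $SX=0$ that satisfy (7) and have configuration in $\Omega$. Their expected number is*

$$
\int_\Omega(q\lambda+t)\,P_0\prod_{i}x_i^k\ \frac{\mathbb E\,\mathcal D_+(\Sigma,B)}{(m-1)!\,\det(I+\Sigma_+)}\ d\lambda\,dx\,dv\,dw, \tag{15}
$$

*where $B$ is standard Gaussian. The part of $\Omega$ on which $|\lambda t+h-m|>\Delta$ carries at most a fraction $e^{-cL^2}$ of this integral.*

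**Proof.** By homogeneity and orthogonal invariance, the expectation does not depend on $b\ne0$. So we may take $b$ random and independent of $\mathcal A$, with uniform direction and with $\log\|b\|$ uniform on $[0,1]$.

*Step 1: the area formula.* The quadruples $(X,y,\mathcal A,b)$ that satisfy the first-order conditions are parametrized by $(X,W,\omega,\lambda,B)$ through

$$
\mathcal A=\omega\,\langle\lambda I-W,\cdot\,\rangle+B,\qquad b=\mathcal A(X).
$$

Here $X\succeq0$ has rank $q$, $XW=0$, $\|\omega\|=1$, $\lambda>0$, and $B$ maps $\mathcal S^n$ to $\omega^\perp$. The parameter space has the same dimension as the space of data $(\mathcal A,b)$.

Let $\hat w_j$, $j\in\gamma$, be all the eigenvalues of $W$ on $\ker X$. As coordinates on the tangent space at $(X,W)$ we use $\dot X_{\alpha\alpha}$, $\dot W_{\gamma\gamma}$ and a block $\Theta$ with
$$\dot X_{ij}=x_i\Theta_{ij},\qquad \dot W_{ij}=-\hat w_j\Theta_{ij}\qquad(i\in\alpha,\ j\in\gamma).$$
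All three blocks carry the metric of $\mathcal S^n$. Let $dV$ be the resulting volume element.

After eliminating $\dot B$, the Jacobian of the map to $(\mathcal A,b)$ is that of
$$(\dot X,\dot W,\dot\omega,\dot\lambda)\mapsto\big(\dot\lambda I-\dot W-B^*\dot\omega,\ \mathcal A(\dot X)\big).$$
We eliminate three further groups of variables.

- The variable $\dot W_{\gamma\gamma}$ occurs only in the $\gamma\gamma$ block, and contributes the factor $1$.
- The variable $\dot\lambda$ then occurs only in the trace of the $\alpha\alpha$ block, and contributes $\sqrt q$.
- The component $\omega^T\mathcal A(\dot X)=\lambda\operatorname{Tr}\dot X_{\alpha\alpha}$ contributes $\lambda\sqrt q$.

What remains is $(H,\dot\omega)\mapsto(\Sigma H-B^T\dot\omega,\ BH)$ with $H=\dot X\in\mathcal T$. The Jacobian is therefore $q\lambda\prod_ix_i^{n-q}\,|\mathcal D(\Sigma,B)|$.

Let $\varphi$ be the standard Gaussian density on $\mathcal S^n$, and put $\beta=\|\mathcal A(X)\|=(\lambda^2t^2+\|BX\|^2)^{1/2}$. The integral over $\omega$ cancels the normalizing constant in the density of $b$. By the area formula, the expected number is

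$$
\int q\lambda\ \hat{\mathbb E}\big[\beta^{-m}\mathbf 1_{0\le\log\beta\le1}\big]\,d\mathcal M,\qquad
d\mathcal M:=\varphi(\lambda I-W)\prod_ix_i^{n-q}\ \mathbb E\mathcal D_+\ dV\,d\lambda. \tag{16}
$$

Here $\hat{\mathbb E}$ refers to the Gaussian law of $B$ reweighted by $\mathcal D_+$.

Under $X\mapsto sX$, the factors $dV$, $\prod x_i^{n-q}$ and $\mathcal D_+$ have degrees $q(q+1)/2$, $q(n-q)$ and $m-1-\dim\mathcal T$. These add up to $m$. So $d\mathcal M=s^{m-1}ds\,d\mathcal M_1$, with $\mathcal M_1$ carried by $\{t=1\}$. Integrating over $s$ turns (16) into $\int q\lambda\,\hat{\mathbb E}\beta^{-m}\,d\mathcal M_1$.

*Step 2: the law of $\beta$.* Split $X_{\alpha\alpha}$ into a multiple of the identity and a traceless part. This gives $BX/\sqrt h=a_0\xi_0+a_1\xi_1$, where $a_0^2=t^2/(qh)=1-a_1^2$ and $\xi_0,\xi_1$ are independent standard Gaussian vectors in $\mathbb R^{m-1}$. The weight $\mathcal D_+$ does not involve $\xi_0$. If $a_1\ne0$, then $\xi_1$ is a column of $B|_{\mathcal T}$ with $\sigma_e=0$, so $\mathcal D_+$ is homogeneous of degree two in $\xi_1$. The weight is also invariant under rotations of $\mathbb R^{m-1}$. Its effect on the law of $(\xi_0,\xi_1)$ is thus the factor $\|\xi_1\|^2/(m-1)$. Since
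$$\mathbb E\big[\|\xi_1\|^2\mid BX\big]=a_1^2\|BX\|^2/h+a_0^2(m-1),$$
the reweighted law of $\|BX\|^2/h$ is the mixture of $\chi^2_{m+1}$ and $\chi^2_{m-1}$ with weights $a_1^2$ and $a_0^2$.

Put $a=\lambda t$ and $I_j=\int_0^\infty s^{j-1}e^{-sa-s^2h/2}\,ds$. We claim that

$$
I_j=(j-1)!\ \mathbb E\,(a^2+h\chi^2_{j+1})^{-j/2}. \tag{17}
$$

On the left, insert $e^{-sa}=\frac{s}{2\sqrt\pi}\int_0^\infty u^{-3/2}e^{-s^2/(4u)-ua^2}du$ and integrate over $s$. On the right, write $z^{-j/2}$ as a multiple of $\int_0^\infty u^{j/2-1}e^{-uz}du$. Both sides become constant multiples of
$$\int_0^\infty u^{j/2-1}(1+2uh)^{-(j+1)/2}e^{-ua^2}\,du,$$
and they agree at $h=0$. This proves (17).

Differentiate (17) for $j=m-2$ with respect to $a$, and use $(m-1)I_{m-1}=aI_m+hI_{m+1}$. We get
$$(m-1)!\ \mathbb E\,(a^2+h\chi_{m-1}^2)^{-m/2}=I_m+(h/a)I_{m+1}.$$
Combining this with (17) for $j=m$,

$$
(m-1)!\ q\lambda\,\hat{\mathbb E}\beta^{-m}=q\lambda I_m+tI_{m+1}=\int_0^\infty(q\lambda+st)\,e^{-sa-s^2h/2}s^{m-1}\,ds. \tag{18}
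$$

*Step 3: return to one GOE matrix.* By (18), the expected number is
$$\frac1{(m-1)!}\int(q\lambda+t)\,e^{-\lambda t-h/2}\,d\mathcal M .$$
Put $G=\lambda I+X-W$. Then $\varphi(\lambda I-W)e^{-\lambda t-h/2}=\varphi(G)$. Off null sets, $(X,W)$ corresponds to $G$ together with a choice of $q$ of its eigenvalues above $\lambda$. The Jacobian of this correspondence is $\prod|x_i+\hat w_j|=\prod_i x_i^{n-q}\,|\det(I+\Sigma)|$. Passing to the eigenvalues of $G$ gives (15).

For the last assertion, consider each of the two terms of (18) as a density in $\log s$. Its logarithmic derivative is $m-F$ or $m+1-F$, where $F=sa+s^2h$. The derivative of $F$ in $\log s$ lies between $F$ and $2F$. So the density is log-concave, and its logarithm has second derivative of order $-m$ within distance $1$ of the mode. The set $|F-m|>\Delta$ lies at distance at least $cL/\sqrt m$ from the mode. It therefore has relative mass at most $e^{-cL^2}$. $\square$

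### 3.2 A Priori Bounds

We call a configuration *admissible* if

- **(A1)** $|\lambda-\rho|\le\varepsilon\rho$ and $qk\le m$;
- **(A2)** at least $n/4$ of the $w_l$ lie in $[\rho/2,2\rho]$;
- **(A3)** $\Gamma(u)\le3(\varepsilon^{1/4}\rho+\sqrt{\rho u}+u)$ for all $u>0$;
- **(A4)** $mh\le100\,\varepsilon\rho^2t^2$.

These conditions are invariant under scaling of $x$ and do not involve the values of the $v_j$. An admissible configuration is *normalized* if $|\lambda t+h-m|\le\Delta$. In that case (A1), (A4) and $t^2\le qh$ give

$$
\rho t=(1+o(1))m,\qquad h\le C\varepsilon m,\qquad m\le C\varepsilon\rho^2q,\qquad t/q\le C\varepsilon\rho. \tag{19}
$$

**Proposition 3.3** *There is an event $\mathcal E$ of probability at least $1-e^{-L}$ on which the following hold.*

*(i) For every unit vector $\omega$, the matrix $\mathcal A^*\omega$ has discrepancy at most $\varepsilon^2n$.*

*(ii) Problems (1) and (2) are solvable with equal values. For every $p\ge p_0$, $(BM_p)$ has a global minimizer and all its local minimizers are second-order critical.*

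*(iii) For every $p\ge p_0$, all critical pairs of $(BM_p)$ have admissible configurations.*

**Proof.** (i) Apply Lemma 2.3 with $\kappa=\varepsilon^2n/2$ on an $n^{-3}$-net of the unit sphere with at most $(3n^3)^m$ points. The union bound succeeds because $m\le\varepsilon^{10}n^2$. If $\mathcal A$ has norm at most $3n$, passing from the net to the sphere changes the discrepancy by at most $1$.

(ii) We use the following result [1, Chap. 20]. Let $Q$ be a homogeneous quadratic map into $\mathbb R^m$ such that every form $\omega^TQ$, $\omega\ne0$, has at least $m$ negative eigenvalues. Then $Q$ has a regular zero, and hence is onto.

For $Q(Y)=\mathcal A(YY^T)$, part (i) and (12) give at least $pn/3\ge m$ negative eigenvalues. So (3) is feasible, and it has a minimizer by coercivity. Surjectivity applied to $b-\mathcal A(I)$ shows that (1) is strictly feasible, and $y=0$ is strictly feasible for (2). By Sard's theorem, homogeneity and orthogonal invariance, $b$ is almost surely a regular value of $Q$ for every $p$. Hence local minimizers satisfy (4).

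(iii) Exactly $k$ eigenvalues of $\mathcal A^*\omega$ exceed $\lambda$, and $k\le m/p\le\varepsilon^2n$. By (i), $\mathcal N(\lambda)\le2\varepsilon^2n$, so $\lambda\ge(1-\varepsilon)\rho$. The GOE matrix $G_0=\mathcal A^*b/\|b\|$ satisfies

$$
\langle G_0,X\rangle=\|b\|\ge\omega^Tb=\lambda t. \tag{20}
$$

So $\lambda\le\mu_1(G_0)\le(1+\varepsilon)\rho$, outside an event of probability $e^{-\varepsilon^2n}$. This gives (A1). Condition (A2) follows from (i), applied to the eigenvalues in $(-\rho/2,0]$.

For $u\ge\sqrt\varepsilon\rho$, part (i) and (9) with $z=\lambda+u\ge\rho$ give
$$\Gamma(u)\le\sqrt{z^2-\rho^2}+\frac{\mathcal N(\lambda)+2\varepsilon^2n}{u}\le2\sqrt{\rho u}+3u .$$
Since $\Gamma$ is increasing, (A3) follows.

Let $\mathcal A_\perp$ be the component of $\mathcal A$ orthogonal to $b$. It is independent of $G_0$. If (A4) fails, then by (20) the kernel of $\mathcal A_\perp$ contains the point $X/t$ of
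$$U=\big\{H\succeq0:\ \operatorname{Tr}H=1,\ \langle G_0,H\rangle\ge(1-\varepsilon)\rho,\ \|H\|\ge10\rho\sqrt{\varepsilon/m}\big\}.$$
By (G3), this has probability at most twice that of
$$\min_{H\in U}\big[\|H\|\,\|\xi\|+\langle G_1,H\rangle\big]\le\rho\sqrt\varepsilon,$$
where $\xi\in\mathbb R^{m-1}$ and $G_1\in\mathcal S^n$ are new standard Gaussian vectors. Outside probability $e^{-cm}+e^{-\varepsilon^2n}$, we have $\|\xi\|\ge\sqrt m/2$ and $\mu_1(G_0-\sqrt\varepsilon G_1)\le(1+\varepsilon)^{3/2}\rho$. The second bound gives $-\langle G_1,H\rangle\le3\rho\sqrt\varepsilon$ on $U$. The minimum is then at least $2\rho\sqrt\varepsilon$. This proves (A4). $\square$

### 3.3 The Convex Case

Fix $p$ and a spectrum $\mu$ with distinct entries. A level $\lambda>0$ with $r\ge1$ eigenvalues above it determines a configuration with $q=\min\{p,r\}$ and $k=r-q$. The top $q$ eigenvalues are the $\lambda+x_i$, the next $k$ are the $\lambda+v_j$, and the rest are the $\lambda-w_l$. For this configuration,

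$$
\lambda t+h=F_p(\lambda),\qquad q\lambda+t=|F_p'(\lambda)| .
$$

Let $\Lambda$ be the set of levels for which it is normalized. Then

$$
\int_\Lambda|F_p'|\,d\lambda\le2\Delta. \tag{21}
$$

If $\Sigma$ is replaced by $\Sigma_+$, the fraction in (15) equals $\theta$, by (8). The next lemma shows that this weight has total mass essentially at most one.

**Lemma 3.4** *For every such spectrum and every $p$, $\ \int_\Lambda\theta\,|F_p'|\,d\lambda\le1+C\varepsilon^{1/4}$.*

**Proof.** For $i\le p$ and $i\le j\le n$, let $U_{ij}$ be independent and uniform on $[\mu_j,\mu_i]$, with $U_{ii}=\mu_i$. Let $\mathcal C(\lambda)$ count those that exceed $\lambda$. It equals $q(q+1)/2+qk$ plus independent Bernoulli variables with means $x_i/(x_i+w_l)$. Hence $\theta=\mathbb P(\mathcal C(\lambda)=m)$.

The function $\Phi(\lambda)=\mathbb P(\mathcal C(\lambda)>m)$ is nonincreasing, with values in $[0,1]$. Between eigenvalues,
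$$
-\Phi'(\lambda)=\sum_{i,l}\frac{\mathbb P(\text{the count without the pair }(i,l)\text{ equals }m)}{x_i+w_l}.
$$
Each numerator is at least the probability that $\mathcal C(\lambda)=m$ and the pair $(i,l)$ is not counted. Put $u=\sqrt\varepsilon\rho$ and increase every denominator by $u$. When $\mathcal C(\lambda)=m$, at most $m$ pairs are counted. By convexity in $x_i$,

$$
-\Phi'(\lambda)\ge\theta\Big(\sum_{i,l}\frac1{x_i+u+w_l}-\frac mu\Big)\ge\theta\Big(q\sum_l\frac1{t/q+u+w_l}-\frac mu\Big).
$$

For $\lambda\in\Lambda$, (A3) and (19) show that the last bracket is at least $q\rho(1-C\varepsilon^{1/4})$. Also $|F_p'|\le q\rho(1+C\varepsilon)$. Since $\int-\Phi'\le1$, the lemma follows. $\square$

**Lemma 3.5** *The probability that there are solutions $X$ of (1) and $y$ of (2) with $SX=0$, an admissible configuration and $\operatorname{rank}X<p_0$ is at most $n^{-1}$.*

**Proof.** Sum (15) over $1\le q<p_0$ with $k=0$, and use $\theta\le1$ and (21) with $p=n$. By Lemma 2.4(ii), the expected number of such pairs is at most
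$$4\Delta\ \mathbb P\big(K>L\ \text{ or }\ \mu_1>\rho+n^{-1/6}L^{2/3}\big).$$
Now apply Lemma 2.3 and (G2). $\square$

### 3.4 The Nonconvex Case

By Lemma 2.2, a configuration contributes to (15) only if all $v_j$ are less than $\tau\min_ix_i$. We show that $\tau$ rarely exceeds $1$ by much. The numbers $\lambda+v_j$ then lie essentially below the $\lambda+x_i$, as in Section 3.3. Put

$$
\theta_R:=\frac{\mathbb E\big[\mathcal D(\Sigma_+,B)\,\mathbf 1_{\tau>R}\big]}{(m-1)!\,\det(I+\Sigma_+)},\qquad d_0:=L/\sqrt m .
$$

Like $\theta$, the number $\theta_R$ does not depend on the values of the $v_j$.

**Lemma 3.6** *For a normalized configuration,*
$$\theta_{1+d}\le e^{-cd^2m}\quad(d_0\le d\le1),\qquad\qquad \theta_{\log n}\le e^{-cm\log n}.$$

**Proof.** There are at most $m$ negative eigenvalues $\sigma_e$. By (8) and the Cauchy–Schwarz inequality,

$$
\theta_R\le\theta,\qquad \theta_R\le m^{3/2}\max_e\mathbb P(\tau_e>R)^{1/2}. \tag{22}
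$$

Let $J_*$ consist of the pairs $(i,l)$ with $x_i\le\sqrt\varepsilon\rho$ and $w_l\in[\rho/2,2\rho]$. By (19), these $x_i$ add up to at least $t/2$. With (A2) we obtain

$$
\max_{f\in J_*}T_f\le2\sqrt\varepsilon,\qquad \sum_{f\in J_*}T_f\ge m/50,\qquad\sum_{f\in J_*}T_f(1-T_f)\ge m/60. \tag{23}
$$

Fix $e$ with $\sigma_e<0$. Let $a$ be the corresponding column of $B$, and let $B'$ consist of the other columns. If $\tau_e>R$, then $-a\notin B'V$ for every compact convex set $V=\{z:z^T\Sigma_+z\le R,\ \|z\|\le D\}$. By separation,
$$\min_{\|u\|=1}\max_{z\in V}\,u^T(B'z+a)<0 .$$
Apply (G3) conditionally on $a$, and let $D\to\infty$. For any choice $z=z(\xi)$ with $z^T\Sigma_+z\le R$ we get

$$
\mathbb P(\tau_e>R)\le2\,\mathbb P\Big(\xi^Tz\le\big\|\,\|z\|\xi'+a\big\|\Big).
$$

Given $\xi$, the square of the last norm is $(\|z\|^2+1)\chi$, where $\chi$ has the law $\chi^2_{m-1}$.

Let $J\supseteq J_*$ be a set of coordinates with $e\notin J$, and put
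$$M_1=\sum_{f\in J}T_f\xi_f^2,\qquad M_2=\sum_{f\in J}T_f^2\xi_f^2,\qquad M_3=M_1-M_2 .$$
Choose $z_f=(R/M_3)^{1/2}T_f\xi_f$ on $J$ and $z_f=0$ elsewhere. Then $z^T\Sigma_+z=R$, and so

$$
\mathbb P(\tau_e>R)\le2\,\mathbb P\big(RM_1^2\le(RM_2+M_3)\chi\big). \tag{24}
$$

Let $R=1+d$ and $c_1=1/1000$. If $\sum_fT_f\le(1-c_1d)m$, then $\theta\le e^{-cd^2m}$ by Chernoff's bound, and we are done. Otherwise let $J$ contain all coordinates except $e$. By (G4) and (23), outside probability $3e^{-cd^2m}$,
$$M_1\ge(1-2c_1d)m,\qquad\chi\le(1+c_1d)m,\qquad M_3\ge m/120 .$$
Since $RM_2+M_3=RM_1-dM_3$, the event in (24) implies $M_1\le\chi$ and then $\chi-M_1\ge dM_3/R$. This contradicts the three bounds. The factor $m^{3/2}$ in (22) is absorbed because $d^2m\ge L^2$.

Finally let $R=\log n$ and $J=J_*$. The event in (24) implies $M_1\le(2\sqrt\varepsilon+1/\log n)\chi$. By (G4) and (23), we have $M_1\ge m/100$ and $\chi\le(m\log n)/300$ outside probability $e^{-cm\log n}$. These bounds exclude the event. $\square$

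Let $N_p$ be the number of critical pairs of $(BM_p)$ with admissible configuration. Let $N_p'$ count those among them with $\operatorname{rank}X=p$.

**Proposition 3.7** *We have $\mathbb EN_p\le1+CL^{-25}$ for $p\ge p_0$, and $\mathbb EN_p'\le e^{-L}$ for $p\ge p_1$.*

**Proof.** By Lemma 2.1, it suffices to sum (15) over the types $q<p$, $k=0$ and $q=p$, $k\ge0$. At the cost of a factor $1+2e^{-cL^2}$ we integrate only over normalized configurations.

Put $d_s=2^sd_0$ and $R_s=1+d_s$ for $0\le s\le\bar s$, where $\bar s$ is the last index with $d_s\le L^{-10}$. Let
$$\Pi(R):=\prod_{i,j}(x_i-v_j/R)_+ .$$
Lemma 2.2, split according to the size of $\tau$, bounds the integrand by $(q\lambda+t)P_0$ times

$$
\theta\,\Pi(R_0)+\sum_{s=1}^{\bar s}\theta_{R_{s-1}}\Pi(R_s)+\theta_{R_{\bar s}}\Pi(\log n)+\theta_{\log n}\prod_ix_i^k. \tag{25}
$$

For $k=0$ only the first term is present.

*The last two terms.* Here we expand $x$. Substitute $x'=Rx$ with $R\ge1$. By (14), (A3) and (19),

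$$
P_0(x)\,dx\le\exp\Big(\sum_i\int_{x_i}^{Rx_i}\Gamma\Big)P_0(x')\,dx'\le\exp\big(CR^2\varepsilon^{1/4}m\big)\,P_0(x')\,dx', \tag{26}
$$

where we used $\sum_i\sqrt\rho\,x_i^{3/2}\le\sqrt{\rho th}$. The factor $q\lambda+t$ and the integration over $\lambda$ contribute at most $n^C$.

For the third term take $R=\log n$. Then $\Pi(R)\le\prod(x_i'-v_j)_+$. For fixed $\lambda$, the integral of $P_0(x')\prod(x'_i-v_j)_+$, summed over $k$, is a GOE probability. By Lemma 3.6 the third term contributes at most
$$n^C\exp\big(CL^{-25}m\log^2n-cL^{-20}m\big)\le e^{-L^2}.$$

For the fourth term, note that $\int_1^2\log|R-a|\,dR\ge-\log(2e)$ for every real $a$. Jensen's inequality gives
$$\prod_ix_i^k\le(2e)^{pk}\int_1^2\prod_{i,j}|Rx_i-v_j|\,dR .$$
Apply (26) for each $R\in[1,2]$. Each spectrum now arises from at most $\binom{p+k}{p}\le4^m$ configurations, because $1\le pk\le m$. So the fourth term contributes at most $e^{Cm-cm\log n}\le e^{-L^2}$.

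*The first two terms.* Here we contract $v$. Let $R=R_s$ and substitute $v=Rv'$. By (14),

$$
P_0(v)\,\Pi(R)\,dv=R^{k(k+1)/2}\exp\Big(-\sum_j\int_{v_j'}^{Rv_j'}\Gamma\Big)\,P_0(v')\prod_{i,j}(x_i-v_j')_+\,dv'. \tag{27}
$$

The function $P_0(v')\prod(x_i-v_j')_+$ is the GOE density of the ordered spectrum $\mu$ formed by $\lambda+x$, $\lambda+v'$ and $\lambda-w$, split as in Section 3.3. Let $K$ be the discrepancy of $\mu$, and let $r=q+k$. We claim that

$$
u\,\Gamma(u)\ge-(r+3K)\qquad(u>0). \tag{28}
$$

Put $z=\lambda+u$. Integration by parts gives
$$\sum_l\frac1{u+w_l}\le\int_{-\infty}^\lambda\frac{\nu(a)}{z-a}\,da+\frac{2K}u .$$
By (9), the integral is at most $z+\mathrm{p.v.}\int_\lambda^\infty\nu(a)(a-z)^{-1}da$. The density $\nu$ is nonincreasing on $[0,\infty)$. So the interval $[z-u,z+u]$ contributes at most $0$ to this principal value, and the rest contributes at most $\mathcal N(\lambda)/u\le(r+K)/u$. This proves (28).

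The factor in front of the density in (27) is therefore at most $R^{k(2r+3K)}$. Put $\tilde K=K+L^5$. For $\lambda\in\Lambda$, Lemma 2.4(i) gives $r\le r_0+C\tilde K$, and hence $k\le C\tilde K$. So the factor is at most
$$\Xi_s:=\exp\big(Cd_s\tilde K(r_0+\tilde K)\big),$$
which depends only on $\mu$. By Lemma 2.3 and $d_s\le L^{-10}$,

$$
\begin{aligned}
\mathbb E\big[\Xi_s\mathbf 1_{K\le L^5}\big]&\le\exp\big(Cd_sL^5(r_0+L^5)\big),\\
\mathbb E\big[\Xi_s\mathbf 1_{K>L^5}\big]&\le\sum_{\kappa\ge L^5-1}\exp\Big(Cd_s\kappa(r_0+\kappa)-\frac{\kappa^2}{\log^4n}\Big)\le\exp\big(Cd_s^2r_0^2\log^4n-L^2\big).
\end{aligned}\tag{29}
$$

By (12), these bounds give $\mathbb E\,\Xi_0\le1+CL^{-94}$, and $\mathbb E\,\Xi_s\le2\exp(o(d_s^2m))$ uniformly in $s$.

By Lemma 3.6 and (21), the second term of (25) contributes at most
$$\sum_{s\ge1}2\Delta\,e^{-cd_s^2m}\,\mathbb E\,\Xi_s\le e^{-cL^2}.$$
By Lemma 3.4, the first term contributes at most
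$$\mathbb E\Big[\Xi_0\int_\Lambda\theta\,|F_p'|\,d\lambda\Big]\le(1+C\varepsilon^{1/4})\,\mathbb E\,\Xi_0\le1+CL^{-25}.$$
This proves the bound on $\mathbb EN_p$.

For $N_p'$ with $p\ge p_1$, only levels with $r\ge p_1$ occur. Lemma 2.4(i) then forces $K>L^5$. By (29) the first term contributes at most $Ce^{-L^2}$, and the other terms are bounded as before. $\square$

**Proof of Theorem 3.1.** On $\mathcal E$, the number $N_p$ counts all critical pairs of $(BM_p)$ and is at least $1$, for every $p\ge p_0$. Hence

$$
\mathbb P(N_p\ge2)\le\mathbb EN_p-\mathbb P(N_p\ge1)\le CL^{-25}.
$$

There are at most $2L^6$ integers in $[p_0,p_1]$. Use Prop. 3.7 and Lemma 3.5. Outside probability
$$CL^{-19}+(n+1)e^{-L}+n^{-1}\le n^{-\delta/100},$$
the event $\mathcal E$ occurs, the event in Lemma 3.5 does not, and

$$
N_p=1\quad(p_0\le p\le p_1),\qquad N_p'=0\quad(p_1\le p\le n). \tag{30}
$$

Let $\bar y$ solve (2). For every solution $X$ of (1), the pair $(X,\bar y)$ is critical for all $p\ge\operatorname{rank}X$. The second part of (30) gives $\operatorname{rank}X<p_1$. Then $N_{p_1}=1$ shows that the solution $\bar X$ is unique, and Lemma 3.5 gives $\operatorname{rank}\bar X\ge p_0$. This proves (i).

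If $\operatorname{rank}\bar X\le p\le p_1$, the only critical pair is $(\bar X,\bar y)$. If $p>p_1$, every critical pair has rank less than $p$ and is optimal by Lemma 2.1(i). Together with Prop. 3.3(ii), this proves (ii). $\square$

## 4 Comparison with Earlier Results

The results of [7, 26] concern a compact feasible set and a varying cost. Our theorem has a version of that form. Consider

$$
\max\ \langle A_1,X\rangle\quad\text{s.t.}\quad\operatorname{Tr}X=1,\quad\langle A_i,X\rangle=0\ \ (2\le i\le m),\quad X\in\mathcal S^n_+. \tag{31}
$$

Its dual is to minimize the largest eigenvalue of $A_1+\sum_{i\ge2}y_iA_i$.

**Corollary 4.1** *Under the assumptions of Theorem 3.1, and with the same probability, (31) has a unique solution. For every $p\le n$ that is at least its rank, all second-order critical points of the factorization of (31) with $p$ columns are globally optimal.*

**Proof.** Take $b=(1,0,\dots,0)^T$ and work on the event used in the proof of Theorem 3.1. By scaling, $\bar X/\operatorname{Tr}\bar X$ is the unique solution of (31).

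Let $Y$ be second-order critical for the factorization, with slack matrix $aI-A_1-\sum_{i\ge2}y_iA_i$. Then $a=\langle A_1,YY^T\rangle$. As in Lemma 2.1, the slack has at most $m/p\le\varepsilon^2n$ negative eigenvalues. Prop. 3.3(i) therefore gives $a>0$. The relation $aY=A_1Y+\sum_{i\ge2} y_iA_iY$ shows that the linearized constraints are the same as those of (3) at $Y/\sqrt a$. So $Y/\sqrt a$ satisfies (4) with multiplier $(1,y_2,\dots,y_m)/a$, and Theorem 3.1 applies. $\square$

We make three comparisons.

First, the generic result of [7] and the smoothed analysis of Cifuentes and Moitra [10] allow far more general constraints, but they need $p$ of order $\sqrt m$. The examples of [26] form sets of costs of positive measure, so a genericity argument cannot lower this bound in general. For small $p$, Mei, Misiakiewicz, Montanari and Oliveira [21] bound the loss in objective value for MaxCut-type constraints. That does not give exact optimality or a dual solution.

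Second, exact guarantees at small $p$ are known when a low-rank solution is planted, as in matrix sensing under restricted isometry [6] and in synchronization [20]. Nothing is planted in (1), and restricted isometry fails at the relevant rank. Indeed, by the proof of Prop. 3.3(ii), the kernel of $\mathcal A$ contains a nonzero positive semidefinite matrix of rank at most $\operatorname{rank}\bar X$.

Third, the rank of the solution of a random SDP has been studied before. Amelunxen and Bürgisser [2] express its law by curvature measures when all data are Gaussian, and the case $k=0$ of (15) is a formula of the same kind. For linear optimization over correlation matrices with a GOE cost, the scale $n^{2/5}$ was predicted by Aspelmeier and Moore [3]. Esfandiari and Hajiaghayi [13] recently established it, together with the limiting optimal value under a rank cap. This scale agrees with (6) at $m=n$. We use Theorem 3.1(i) to locate the threshold. Our main contribution is part (ii), which concerns all local solutions of the nonconvex problem.

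## 5 Conclusion

In a nonconvex problem, the second-order condition along the constraints need not produce a dual solution. For the factorization of trace minimization with $n^\delta\le m\le n^{2-\delta}$ Gaussian constraints, we have shown that it does, with high probability, as soon as the factor is wide enough to represent the SDP solution. The gap between this width and the Barvinok–Pataki bound also drives the proof. The errors caused by indefinite multipliers are governed by $r_0/\sqrt m$, which tends to zero.

The theorem concerns exact critical points and gives no bound on running time. It does not cover $m$ proportional to $n^2$, where $r_0/\sqrt m$ is no longer small. The proof uses orthogonal invariance, so it also leaves open the corresponding statement for the unit-diagonal constraints of the correlation matrix problems in [23, 13].
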